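\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}_{\varphi}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{\bf Characterizing the Csisz\'ar Type Entropies\\ That Decay Exponentially\\ in Neural Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

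\begin{document}
\maketitle

\begin{abstract}
Noisy training of a wide neural network is described by a Fokker--Planck equation for the distribution of its parameters. After linearizing the potential, Akiyama stated that the Csisz\'ar type entropy of every smooth, strictly convex, superlinear function $\varphi$ decays exponentially along this equation. We determine for which $\varphi$ such decay holds, both with and without the linearization. For the linearized potential, the optimal rate is comparable, uniformly in $\varphi$ and in the dimension, to an explicit quantity computed from two-valued densities. This gives a necessary and sufficient condition for the generalized logarithmic Sobolev inequality, and shows that superlinearity is not enough. For the distribution-dependent potential with bounded neurons, and for every nondegenerate doubling $\varphi$, we find the optimal decay exponent valid for all initial data. It is twice the minimum of a spectral gap and a threshold determined by the growth of $\varphi$ at infinity.
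\end{abstract}

\begin{center}
\textbf{AMS Subject Classifications}\\[2pt]
35Q84, 26D10, 60J60, 82C32.
\end{center}

\section{Introduction}

\subsection{Background and Setting}

In supervised learning one looks for a function that reproduces an unknown input-output relation, and one often looks for it among neural networks. A wide network with one hidden layer is described by the distribution of the parameters of its neurons~\cite{MMN}.

\begin{definition}[A mean field neural network]
A neuron with parameter $x\in\R^d$ is a function $z\mapsto h_x(z)\in\R$, for instance $h_x(z)=x_0\sigma(x'\cdot z)$ with $x=(x_0,x')$. The network with parameter distribution $\mu$ is
\[
h_\mu(z):=\int_{\R^d}h_x(z)\,d\mu(x).
\]
\end{definition}

Let $(Z,Y)$ be the random input-output pair, $\ell$ a loss function, $R$ a function on $\R^d$, and $\lambda,\tau>0$ regularizing parameters. We consider the error and the potential
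\begin{align*}
G(\mu)&:=\int R\,d\mu+\E[\ell(h_\mu(Z),Y)],\\
V[\mu](x)&:=R(x)+\E[\partial_1\ell(h_\mu(Z),Y)\,h_x(Z)]+\frac\lambda2|x|^2 .
\end{align*}
Noisy gradient descent corresponds to the equation
\begin{equation}\label{eq:FP}
\partial_t\mu_t=\Delta\mu_t+\tau^{-1}\nabla\cdot(\mu_t\nabla V[\mu_t]).
\end{equation}
The choice $R=0$ is the usual mean field model. For it, Chizat~\cite{Chi} and Nitanda, Wu and Suzuki~\cite{NWS} proved exponential convergence of the error regularized by Shannon entropy. The choice $\ell=0$, $R(x)=\E[\ell_0(h_x(Z),Y)]$ with a bounded loss $\ell_0$, is the \emph{linearized} model of Akiyama~\cite{Ak}. Its potential does not depend on $\mu$.

\begin{definition}[Target functional]
Let $\gamma[\mu]$ be the probability measure with density proportional to $e^{-V[\mu]/\tau}$. For a convex $\varphi\ge0$ with $\varphi(1)=0$, put
\[
\cE(\mu):=\int_{\R^d}\varphi\Big(\frac{d\mu}{d\gamma[\mu]}\Big)\,d\gamma[\mu],
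\]
and $\cE(\mu):=\infty$ if $\mu$ is not absolutely continuous.
\end{definition}

We recall the main theorem of \cite{Ak}. Up to a normalization (Remark~\ref{rem:source}), it asserts that in the linearized model $\cE$ has a unique minimizer and
\begin{equation}\label{eq:decay}
\cE(\mu_t)\le e^{-\Lambda t}\,\cE(\mu_0),\qquad t\ge0,
\end{equation}
for every strictly convex superlinear $\varphi$ of class $C^2$. The stated rate is $\Lambda=2\lambda\tau^{-1}e^{-2M/\tau}$, where $|R|\le M$. The proof differentiates $\cE$ in time and applies the $\varphi$-Sobolev inequality
\begin{equation}\label{eq:PS}
\Lambda\int\varphi(w)\,d\gamma\le I_\varphi(w):=\int\varphi''(w)|\nabla w|^2\,d\gamma,\qquad \int w\,d\gamma=1,
\end{equation}
for the Gibbs measure $\gamma$. Two problems remain.
\begin{itemize}
\item Inequality \eqref{eq:PS} is derived in \cite{Ak} from the Bakry--\'Emery and Holley--Stroock criteria. The first of these requires $1/\varphi''$ to be concave \cite{AMTU,Cha}, which already fails for Tsallis entropies of order $q>2$. We shall see that \eqref{eq:decay} is false for some $\varphi$ admitted in \cite{Ak}. One has to find the right class.
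\item The case of a Csisz\'ar type entropy with a potential depending on $\mu$ is listed as open in \cite{Ak}.
\end{itemize}

The closest work on the first problem is that of Cattiaux and Guillin~\cite{CG}. They relate \eqref{eq:PS} to capacity and $F$-Sobolev inequalities, in both directions, under regularity conditions on $\varphi$. Their sufficient condition \cite[Theorem 3.2]{CG} assumes that $\varphi''$ is nonincreasing at infinity. For Gaussian-like measures it reads $\varphi(cs)\le Cs^2\varphi''(s)\ln s$ for large $s$ and some $c>1$, and it covers $\varphi(s)\sim s(\ln s)^\alpha$.

On the second problem, Chen, Ren and Wang~\cite{CRW} prove $L^p$ convergence for densities in some $L^{p_0}$, $p_0>1$, at rates governed by the logarithmic Sobolev constant. Tamura~\cite{Ta} and Wang and Chizat~\cite{WC} obtain spectral rates near the equilibrium, and hence for the late stage of an individual solution. So the role of the linearized equation near equilibrium is known. For finite Markov chains, the asymptotic rate is also known to be the same for a large class of $\varphi$ \cite{MZ,GZB}. Our estimate, like \eqref{eq:decay}, is uniform over all initial data, and its optimal rate does depend on $\varphi$.

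We prove the following.
\begin{itemize}
\item In the linearized model, \eqref{eq:decay} holds with some $\Lambda>0$ if and only if an explicit two-point constant $K_\varphi$ is finite. The optimal $\Lambda$ is comparable to $1/K_\varphi$, with factors independent of $\varphi$ and $d$. No growth condition on $\varphi$ and no monotonicity of $\varphi''$ is needed (Theorem~\ref{thm:lin}).
\item Without the linearization, and allowing a constant prefactor, the optimal exponent is $2\min\{\omega,\alpha_\varphi\lambda/\tau\}$. Here $\omega>0$ is a spectral gap and $\alpha_\varphi\in[0,\infty]$ is a growth index of $\varphi$. In particular, uniform exponential decay holds if and only if $\alpha_\varphi>0$ (Theorem~\ref{thm:mf}).
\end{itemize}
\begin{center}
\begin{tabular}{c||c|c|c}
Potential & Shannon & Special classes of $\varphi$ & Criterion on $\varphi$, and rate\\ \hline
independent of $\mu$ & \cite{BE,HS} & \cite{AMTU,Cha,CG,Ak} & Theorem~\ref{thm:lin}\\
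dependent on $\mu$ & \cite{Chi,NWS} & \cite{CRW,WC} & Theorem~\ref{thm:mf}
\end{tabular}
\end{center}
The second theorem assumes bounded neurons and a nondegenerate doubling $\varphi$. We do not treat entropies of Bregman type.

Section~\ref{sec:main} states the assumptions and the main theorems. Section~\ref{sec:lem} contains the lemmas, and Section~\ref{sec:proof} proves the theorems. Appendix~\ref{sec:app} treats the solvability of \eqref{eq:FP} and the basic estimates for its solutions.

\subsection{Notations}

We put $\kappa:=\lambda/\tau$, write $g$ for the Gaussian measure $N(0,\kappa^{-1}I_d)$, and set
\[
U[\mu](x):=\tau^{-1}V[\mu](x)-\tfrac\kappa2|x|^2 ,
\]
so that $\gamma[\mu]$ is proportional to $e^{-U[\mu]}g$. We write $s_+=\max\{s,0\}$, $s\wedge r=\min\{s,r\}$ and $\osc U=\sup U-\inf U$. The relation $F\asymp F'$ means $C^{-1}F\le F'\le CF$. The binary entropy is
\[
\eta(p):=-p\ln p-(1-p)\ln(1-p).
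\]

\paragraph{Function Spaces.}
For a probability measure $\nu$, $L^p(\nu)$ and $H^1(\nu)$ are the weighted Lebesgue and Sobolev spaces, and $L^2_0(\nu)$ consists of the functions in $L^2(\nu)$ with mean zero. A \emph{density} is a nonnegative function with integral one. We write $\Var_\nu$ for the variance, $\Ent_\nu(f)=\int f\ln(f/\int f\,d\nu)\,d\nu$, and $\KL$ for Shannon relative entropy. The norm of $L^p(\pi)$, where $\pi$ is the equilibrium of Proposition~\ref{prop:known}, is $\|\cdot\|_p$.

\section{Preliminaries and Main Theorems}\label{sec:main}

\begin{assumption}[Assumptions on the model and on $\varphi$]
Each theorem uses some of the following conditions.
\begin{enumerate}
\item[(L)] $\ell=0$, and $R$ is bounded and measurable. We then write $\gamma$ for $\gamma[\mu]$.
\item[(M)] $h$ and $\ell$ are jointly measurable, $R$ and $x\mapsto h_x(z)$ are $C^2$, and $\ell(\cdot,y)$ is convex and $C^3$. A constant $B$ bounds $R$, $h$, their gradients in $x$, and the operator norms of their Hessians in $x$. It also bounds $|\partial_1^j\ell(y_1,y)|$ for $0\le j\le3$ and $|y_1|\le\sup|h|$. Here $(z,y)$ ranges over the values of $(Z,Y)$.
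\item[(P1)] $\varphi\in C([0,\infty))\cap C^2((0,\infty))$ is nonnegative and strictly convex, and $\varphi(1)=0$.
\item[(P2)] $\varphi''(1)>0$.
\item[(P3)] $\sup_{s\ge2}\varphi(2s)/\varphi(s)<\infty$.
\end{enumerate}
\end{assumption}

The hypotheses of \cite{Ak} imply (L) and (P1). Condition (M) holds, for example, for $R=0$, bounded data, the squared or logistic loss, and $h_x(z)=\tanh(x_0)\arctan(x'\cdot z)$. It also includes the linearized model when $R$ and its first two derivatives are bounded and continuous. Shannon's function $s\ln s-s+1$ and Tsallis' functions $(s^q-1-q(s-1))/(q-1)$, $q>1$, satisfy (P1)--(P3).

Under (M), the functional $G$ is convex, $\nabla V[\mu](x)$ is Lipschitz in $x$ and in $\mu$ for the $1$-Wasserstein distance, and the measures $\gamma[\mu]$ satisfy a uniform logarithmic Sobolev inequality (Lemma~\ref{lem:LSI}). These are the hypotheses of the following known result.

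\begin{proposition}[{\cite{Chi,NWS}, \cite[Theorem 2.1 and Proposition 4.4]{CRW}}]\label{prop:known}
Assume (M). The functional $\mathcal F(\mu)=\tau^{-1}G(\mu)+\KL(\mu|g)$ has a unique minimizer $\pi$, and $\pi=\gamma[\pi]$. Put $\rho_0=\kappa\exp(-\sup_\mu\osc U[\mu])$. If $\mathcal F(\mu_0)<\infty$, the solution of \eqref{eq:FP} satisfies
\[
\KL(\mu_t|\pi)\le e^{-2\rho_0t}\big(\mathcal F(\mu_0)-\mathcal F(\pi)\big).
\]
\end{proposition}

\begin{definition}[Solutions of \eqref{eq:FP}]
Under (L), the solution starting from $w_0\gamma$ is $\mu_t=w_t\gamma$ with $w_t=P_tw_0$. Here $P_t$ is the symmetric Markov semigroup of the form $\int|\nabla w|^2d\gamma$ on $H^1(\gamma)$, extended to $L^1(\gamma)$. Under (M), the solution is given by
\begin{equation}\label{eq:SDE}
dX_t=-\big(\kappa X_t+\nabla U[\mu_t](X_t)\big)\,dt+\sqrt2\,dW_t,\qquad \mu_t=\mathrm{Law}(X_t),
\end{equation}
where $W$ is a Brownian motion, and we write $\mu_t=w_t\pi$.
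\end{definition}

Once a solution $(\mu_t)$ is fixed, the stochastic equation in \eqref{eq:SDE} defines a Markov process. Its transition kernel from time $0$ to time $t$ maps a measure $v\pi$ to a measure that we denote by $(Q_tv)\pi$. The operator $Q_t$ is linear and positive, preserves integrals, and satisfies $w_t=Q_tw_0$.

\begin{proposition}\label{prop:flow}
Assume (M). Equation \eqref{eq:SDE} has a unique solution for every initial law. Let $w_t\pi$ and $\tilde w_t\pi$ be solutions, and let $0\le t\le T$. The following hold with constants $C_T$ depending only on $T,\lambda,\tau,B$ and the exponents.
\begin{enumerate}
\item[(a)] $\|w_t-\tilde w_t\|_1\le C_T\|w_0-\tilde w_0\|_1$.
\item[(b)] $\|Q_tv\|_p\le C_T\|v\|_p$ for $1<p<\infty$. If $1<p<q$ and $q-1<(p-1)e^{2\kappa T}$, then $\|Q_Tv\|_q\le C_T\|v\|_p$.
\item[(c)] $\|Q_t1-1\|_p\le C_T\|w_0-1\|_1$ for $2\le p<\infty$.
\item[(d)] If $w_0\in L^2(\pi)$, then $w\in L^2(0,T;H^1(\pi))\cap H^1(0,T;H^1(\pi)^*)$. With $\xi_t=U[\mu_t]-U[\pi]$,
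\[
\langle\partial_tw_t,\phi\rangle=-\int(\nabla w_t+w_t\nabla\xi_t)\cdot\nabla\phi\,d\pi,\qquad\phi\in H^1(\pi).
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:app}. We now define the constants that appear in the theorems.

\begin{definition}[Two-point constant and growth index]
Let $H(s):=\int_1^s\sqrt{\varphi''(r)}\,dr$. For $0<a<1<b$ let $p=p(a,b):=(1-a)/(b-a)$, so that $(1-p)a+pb=1$. We put
\begin{align*}
K_\varphi&:=\sup_{0<a<1<b}\frac{(1-p)\varphi(a)+p\,\varphi(b)}{\eta(p)\,\big(H(b)-H(a)\big)^2}\in(0,\infty],\\
\alpha_\varphi&:=\sup\Big\{\alpha\ge0:\ \inf_{s\ge2,\ k\ge1}\frac{\varphi'(s^k)}{k^\alpha\varphi'(s)}>0\Big\}\in[0,\infty],
\end{align*}
where $s$ and $k$ are real.
\end{definition}

Thus $\alpha_\varphi$ is the lower Matuszewska index of $r\mapsto\varphi'(e^r)$. Under (M), the operator
\[
\cK f(x):=\tau^{-1}\,\E\Big[\partial_1^2\ell(h_\pi(Z),Y)\,h_x(Z)\int h_{x'}(Z)f(x')\,d\pi(x')\Big]
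\]
is symmetric and nonnegative on $L^2(\pi)$, and bounded from $L^2(\pi)$ to $H^1(\pi)$. We set
\begin{equation}\label{eq:omega}
\|f\|_*^2:=\int f\,(f+\cK f)\,d\pi,\qquad
\omega:=\inf_{0\ne f\in H^1(\pi)\cap L^2_0(\pi)}\frac{\|\nabla(f+\cK f)\|_2^2}{\|f\|_*^2}.
\end{equation}
Then $\|f\|_2\le\|f\|_*\le C\|f\|_2$. For $f\in L^2_0(\pi)$,
\begin{equation}\label{eq:CS}
\|f\|_*^2\le\|f\|_2\Var_\pi(f+\cK f)^{1/2}\le\|f\|_*\Var_\pi(f+\cK f)^{1/2}.
\end{equation}
Hence $\omega$ is at least the spectral gap of $\pi$, which is at least $\kappa e^{-\osc U[\pi]}$.

\begin{theorem}[Main theorem for the linearized potential]\label{thm:lin}
Assume (L) and (P1), and put $m=\tau^{-1}\osc R$. The unique minimizer of $\cE$ is $\gamma$. Let $\Lambda_\varphi$ be the largest $\Lambda\ge0$ such that \eqref{eq:decay} holds whenever $\cE(\mu_0)<\infty$. Then, with $1/\infty=0$,
\begin{equation}\label{eq:twosided}
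\frac{\kappa\,e^{-m}}{8\,K_\varphi}\ \le\ \Lambda_\varphi\ \le\ \frac{13\,\kappa\,e^{3m}}{K_\varphi}.
\end{equation}
The upper bound remains true if \eqref{eq:decay} is required only for $w_0\in H^1(\gamma)\cap L^\infty(\gamma)$. If (P2) also holds, then $\Lambda_\varphi>0$ if and only if
\begin{equation}\label{eq:tail}
\sup_{s\ge2}\frac{\varphi(s)}{H(s)^2\ln s}<\infty .
\end{equation}
\end{theorem}

\begin{theorem}[Main theorem for the distribution-dependent potential]\label{thm:mf}
Assume (M) and (P1)--(P3). The unique minimizer of $\cE$ is $\pi$, and $\cE(w\pi)\asymp\int\varphi(w)\,d\pi$ for all densities $w$. For $\beta>0$, consider the estimate
\begin{equation}\label{eq:decayC}
\cE(\mu_t)\le C\,e^{-2\beta t}\,\cE(\mu_0)\qquad\text{for all $t\ge0$ and all $\mu_0$ with $\cE(\mu_0)<\infty$.}
\end{equation}
\begin{enumerate}
\item[(i)] If $\beta\le\omega$ and $\beta<\kappa\alpha_\varphi$, then \eqref{eq:decayC} holds with $C$ depending only on $\beta,\varphi,\lambda,\tau,B$, and not on $d$.
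\item[(ii)] If \eqref{eq:decayC} holds with some $C$, then $\beta\le\min\{\omega,\kappa\alpha_\varphi\}$.
\end{enumerate}
\end{theorem}

The optimal exponent in \eqref{eq:decayC} is therefore $2\min\{\omega,\kappa\alpha_\varphi\}$. It is attained when $\omega<\kappa\alpha_\varphi$. We do not decide whether it is attained when $0<\kappa\alpha_\varphi\le\omega$. For $\varphi$ satisfying (P1) and (P2), elementary asymptotics give the following table.
\begin{center}
\begin{tabular}{l|l|c|c|c}
order of $\varphi''(s)$ & order of $\varphi(s)$ & $K_\varphi$ & $\alpha_\varphi$ & exponent in \eqref{eq:decayC}\\ \hline
$s^{q-2}$, $q>1$ & $s^q$ (Tsallis) & finite & $\infty$ & $2\omega$\\
$1/s$ & $s\ln s$ (Shannon) & finite & $1$ & $2\min\{\omega,\kappa\}$\\
$(\ln s)^{\alpha-1}/s$, $\alpha>0$ & $s(\ln s)^\alpha$ & finite & $\alpha$ & $2\min\{\omega,\kappa\alpha\}$\\
$1/(s\ln s)$ & $s\ln\ln s$ & $\infty$ & $0$ & none
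\end{tabular}
\end{center}

\begin{remark}[Relation to the statement in \cite{Ak}]\label{rem:source}
In \cite{Ak} the reference measure $e^{-V/\tau}dx$ is not normalized. If its mass is $c$, the functional used there, minus its minimum, equals $\mathcal E_{\tilde\varphi}$ for
\[
\tilde\varphi(s)=c\big(\varphi(s/c)-\varphi(1/c)\big)-\varphi'(1/c)(s-1).
\]
This function satisfies (P1), so Theorem~\ref{thm:lin} covers that setting.

Now let $\varphi(1)=\varphi'(1)=0$ and $\varphi''(s)=1/((e+s)\ln(e+s))$. This $\varphi$ meets all the hypotheses of \cite{Ak}. For every $c$ we have $\tilde\varphi''(s)\sim1/(s\ln s)$, so the ratio in \eqref{eq:tail} for $\tilde\varphi$ grows like $\frac14\ln\ln s$. Hence the estimate of \cite[Theorem 2.4]{Ak} fails for this $\varphi$, whatever positive rate is used. Replacing $w_0$ by $P_\varepsilon w_0$ gives counterexamples in $C^1([0,\infty);H^1(\gamma))$.

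Faster growth does not repair \eqref{eq:decay}. Let $\chi$ be a smooth probability density supported in $[0,1]$, and take $\varphi''(s)=e^{-s}+\sum_{j\ge2}j^4\chi(j^4(s-j))$. Then $\varphi(s)\asymp(s-1)^2$, but $H$ is bounded, so $\Lambda_\varphi=0$.
\end{remark}

\begin{remark}[Tsallis entropies can decay faster than Shannon entropy]
Let $d=1$, $R=0$, $h_x(z)=\tanh x$ and $\ell(y_1,y)=y_1^2/2$. Then $\pi=g$, so $\omega\ge\kappa$. The infimum in \eqref{eq:omega} is attained at some $f$, since $H^1(g)$ embeds compactly in $L^2(g)$. If $\omega=\kappa$, equality holds in \eqref{eq:CS} and in the Gaussian Poincar\'e inequality. Then $\cK f=0$ and $f$ is linear, which contradicts $\int x\tanh x\,dg>0$. So the optimal exponent is $2\kappa$ for Shannon entropy, and $2\omega>2\kappa$ for every Tsallis entropy with $q>1$.
\end{remark}

\section{Some Auxiliary Lemmas}\label{sec:lem}

We begin with a classical fact.

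\begin{lemma}[Bakry--\'Emery and Holley--Stroock criteria \cite{BE,HS,BGL}]\label{lem:LSI}
Let $U$ be bounded, let $\nu$ be the probability measure proportional to $e^{-U}g$, and put $\rho=\kappa e^{-\osc U}$. For all $\zeta\in H^1(\nu)$,
\begin{equation}\label{eq:LSI}
\Ent_\nu(\zeta^2)\le\frac2\rho\int|\nabla\zeta|^2d\nu,\qquad \Var_\nu(\zeta)\le\frac1\rho\int|\nabla\zeta|^2d\nu .
\end{equation}
\end{lemma}

\subsection{Lemmas for the Linearized Potential}

Here we assume (L) and (P1). Let $\mathcal W$ be the set of densities $w\in H^1(\gamma)$ that take values in a compact subset of $(0,\infty)$.

\begin{lemma}[Sufficiency of the two-point condition]\label{lem:suff}
Suppose $K_\varphi<\infty$ and let $\rho=\kappa e^{-m}$. For all $w\in\mathcal W$,
\[
\int\varphi(w)\,d\gamma\le\frac{8K_\varphi}{\rho}\,I_\varphi(w).
\]
\end{lemma}

\begin{proof}
We may assume that $w$ is not constant. Let $\nu$ be the law of $w$ under $\gamma$. We decompose $\nu$ into two-point laws of mean one, as in the Skorokhod embedding \cite{Ka}. Put $c_0=\int(s-1)_+d\nu=\int(1-s)_+d\nu>0$ and
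\[
\Pi(da,db):=c_0^{-1}(b-a)\,1_{\{a<1<b\}}\,\nu(da)\,\nu(db).
\]
Since $(1-p)(b-a)=b-1$ and $p(b-a)=1-a$, every measurable $F\ge0$ satisfies
\begin{equation}\label{eq:mix}
\int\big[(1-p)F(a)+pF(b)\big]\,d\Pi=\int_{\{w\ne1\}}F(w)\,d\gamma .
\end{equation}

Let $\bar H=\int H(w)\,d\gamma$, $\zeta=H(w)-\bar H$ and $v=\int\zeta^2d\gamma$. We have $v>0$ because $H$ is strictly increasing. Define
\[
x(s):=\frac{(H(s)-\bar H)^2}{v},\qquad F(s):=\big(x(s)\ln x(s)-x(s)+1\big)+2x(s)\ge0 .
\]
Then $v\int F(w)\,d\gamma=\Ent_\gamma(\zeta^2)+2v$.

For $P\in\{p,1-p\}$ we have $\eta(p)\le P\ln(e/P)$. Young's inequality $xy\le x\ln x-x+e^y$, with $y=-\ln(2P)$, gives
\[
\eta(p)\,x(s)\le P\,x(s)\Big(2+\ln\frac1{2P}\Big)\le P\,F(s)+\frac12-P .
\]
Add the two cases $(s,P)=(a,1-p)$ and $(s,P)=(b,p)$. The terms $\frac12-P$ cancel, so
\[
\eta(p)\big(H(b)-H(a)\big)^2\le2v\,\eta(p)\big(x(a)+x(b)\big)\le2v\big[(1-p)F(a)+pF(b)\big].
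\]
We apply \eqref{eq:mix} to $\varphi$ and to $F$, and use the definition of $K_\varphi$ and then \eqref{eq:LSI}:
\[
\int\varphi(w)\,d\gamma\le2K_\varphi\big(\Ent_\gamma(\zeta^2)+2v\big)\le\frac{8K_\varphi}\rho\int|\nabla\zeta|^2d\gamma .
\]
Finally, $|\nabla\zeta|^2=\varphi''(w)|\nabla w|^2$.
\end{proof}

Only \eqref{eq:LSI} was used, so the same proof applies to any measure satisfying a logarithmic Sobolev inequality. For the converse, we approximate two-valued densities by the usual half-space test functions for Gaussian capacity.

\begin{lemma}[Necessity of the two-point condition]\label{lem:nec}
If \eqref{eq:PS} holds for all $w\in\mathcal W$ with some $\Lambda>0$, then $\Lambda K_\varphi\le13\kappa e^{3m}$.
\end{lemma}

\begin{proof}
Let $u(y)=\gamma(\{x_1>y\})$ and $u_0(y)=g(\{x_1>y\})$. The function $u$ is Lipschitz, and $u(x_1)$ is uniformly distributed on $(0,1)$ under $\gamma$. For $X\sim N(0,\kappa^{-1})$,
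\[
\frac{|u_0'(y)|}{u_0(y)}=\kappa\,\E[X\mid X>y]\le\sqrt{2\kappa\ln(1/u_0(y))}.
\]
The inequality follows by optimizing over $\theta>0$ in Jensen's bound $e^{\theta\E[X\mid X>y]}\le e^{\theta^2/(2\kappa)}/u_0(y)$. The supremum of $d\gamma/dg$ is at most $e^m$ times its infimum. Hence $|u'|/u\le e^m|u_0'|/u_0$ and $u\le e^mu_0$, so
\begin{equation}\label{eq:profile}
|u'|^2\le2\kappa e^{2m}\,u^2\big(m+\ln(1/u)\big).
\end{equation}

Fix $0<a<1<b$ and let $r=\min\{p,1-p\}$. Write $\{a,b\}=\{s_0,s_1\}$, where $s_1$ has weight $r$ in the two-point law and $s_0$ has weight $1-r$. For $\theta\in[r/2,r]$, let $\chi_\theta$ equal $1$ on $[0,\theta]$, equal $0$ on $[\theta+r/2,1]$, and be affine in between. For $\varepsilon>0$ put $H_\varepsilon(s)=H(s)+\varepsilon s$, and define $w^\theta$ by
\[
H_\varepsilon(w^\theta(x))=H_\varepsilon(s_0)+\big(H_\varepsilon(s_1)-H_\varepsilon(s_0)\big)\,\chi_\theta(u(x_1)).
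\]
This function is Lipschitz with values in $[a,b]$. We have $\chi_{r/2}\le1_{[0,r]}\le\chi_r$, and using $1_{[0,r]}$ in place of $\chi_\theta$ would give a function of mean one. By continuity, some $\theta\in[r/2,r]$ gives $\int w^\theta d\gamma=1$. Fix this $\theta$, so that $w^\theta\in\mathcal W$.

The function $w^\theta$ equals $s_1$ with probability at least $r/2$, and $s_0$ with probability at least $1-3r/2\ge(1-r)/2$. Therefore
\[
\int\varphi(w^\theta)\,d\gamma\ge\frac12\big[(1-p)\varphi(a)+p\varphi(b)\big].
\]
On the other hand, $\varphi''\le(H_\varepsilon')^2$ and \eqref{eq:profile} give
\begin{align*}
\frac{I_\varphi(w^\theta)}{(H_\varepsilon(b)-H_\varepsilon(a))^2}
&\le\frac4{r^2}\cdot2\kappa e^{2m}\Big(m+\ln\frac2r\Big)\int_r^{3r/2}u^2\,du\\
&\le\frac{19}3\,\kappa e^{3m}\,r\ln\frac2r\ \le\ \frac{19}3\,\kappa e^{3m}\,\eta(p).
\end{align*}
Here we used $\ln(2/r)\ge1$ and $-(1-r)\ln(1-r)\ge r\ln2$, both valid for $0<r\le1/2$. Insert these bounds in \eqref{eq:PS}, let $\varepsilon\to0$, and take the supremum over $a$ and $b$. This gives $\Lambda K_\varphi\le\frac{38}3\kappa e^{3m}$.
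\end{proof}

\begin{lemma}[Reduction to a condition at infinity]\label{lem:tailcond}
Under (P2), $K_\varphi<\infty$ if and only if \eqref{eq:tail} holds.
\end{lemma}

\begin{proof}
For $a=1/2$ and $b\ge2$ we have $\eta(p)\le p\ln(e/p)\le Cp\ln b$ and $H(b)-H(a)\le CH(b)$. So $K_\varphi<\infty$ implies \eqref{eq:tail}.

Conversely, assume \eqref{eq:tail}. On $(0,2]$ we have $\varphi(s)\le C(s-1)^2$ and, by (P2), $|H(s)|\ge c|s-1|$. If $b\le2$, the numerator in the definition of $K_\varphi$ is at most $Cp(1-p)(b-a)^2$. The denominator is at least $c^2p(1-p)(b-a)^2$, since $\eta(p)\ge p(1-p)$. If $b\ge2$, convexity gives
\[
(1-p)\varphi(a)\le C(1-p)(1-a)=Cp(b-1)\le C'p\,\varphi(b).
\]
Also $pb\le1$, so $\eta(p)\ge p\ln b$. The ratio is thus at most $(1+C')\varphi(b)/(H(b)^2\ln b)$.
\end{proof}

\subsection{Lemmas for the Distribution-Dependent Potential}

Here we assume (M) and (P1)--(P3). Densities and integrals are taken with respect to $\pi$, and
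\[
D(w):=\int\varphi(w)\,d\pi,\qquad\Psi(s):=\varphi(1+s),\qquad\psi:=\Psi' .
\]
Constants $C,c>0$ depend only on $\varphi,\lambda,\tau,B$, and $C_T$ may also depend on $T$. Let $\mu=w\pi$ and $\xi=U[\mu]-U[\pi]$. By (M) and Taylor's formula,
\begin{equation}\label{eq:xi}
\|\xi\|_\infty+\|\nabla\xi\|_\infty\le C\|w-1\|_1,\qquad\|\nabla(\xi-\cK(w-1))\|_\infty\le C\|w-1\|_1^2 .
\end{equation}

\begin{lemma}[Consequences of the doubling condition]\label{lem:doub}
There is an integer $n\ge4$ such that the following hold, with constants depending only on $\varphi$.
\begin{enumerate}
\item[(a)] For $s,s'\ge0$, we have $\varphi(s)\asymp\Psi(|s-1|)$, $s\psi(s)\asymp\Psi(s)$, and
\[
\psi(2s)\le C\psi(s),\qquad\Psi(s+s')\le C(\Psi(s)+\Psi(s')),\qquad\Psi(s)\le C(s^2+s^n).
\]
\item[(b)] If $\|f\|_1\le2$, then $\|f\|_1^2\le C\int\Psi(|f|)$.
\item[(c)] If $\nu$ is a measure on $(0,\infty)$ with $\nu((0,r])\le\psi(r)$ for all $r$, then
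\[
s\int\Big(1\wedge\frac sr\Big)^{n-1}\nu(dr)\le C\,\Psi(s),\qquad s\ge0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (P1) and (P2), $\varphi(s)\asymp(s-1)^2$ on each bounded interval. With (P3), this gives $\Psi(2s)\le C\Psi(s)$ for all $s\ge0$. Convexity gives $\Psi(s)\le s\psi(s)\le\Psi(2s)$, so $\psi$ is doubling too. Choose $n\ge4$ such that $\psi(ts)\le Ct^{n-2}\psi(s)$ for all $t\ge1$ and $s\ge0$. Then (a) follows. Part (b) follows from Jensen's inequality $\Psi(\|f\|_1)\le\int\Psi(|f|)$. The integral in (c) is at most
\[
\psi(s)+\sum_{j\ge0}2^{-j(n-1)}\psi(2^{j+1}s)\le C\psi(s).\qedhere
\]
\end{proof}

The next lemma lets us avoid differentiating the moving reference measure $\gamma[\mu_t]$.

\begin{lemma}[Comparison with a fixed reference measure]\label{lem:comp}
For all densities $w$, we have $\cE(w\pi)\asymp D(w)$.
\end{lemma}

\begin{proof}
We have $\gamma[w\pi]=\hat w\pi$ with $\hat w=e^{-\xi}/\int e^{-\xi}$. By \eqref{eq:xi}, $\hat w\asymp1$ and $\|\hat w-1\|_\infty\le C\|w-1\|_1$. Lemma~\ref{lem:doub}(a) gives $\cE(w\pi)\asymp\int\Psi(|w-\hat w|)$, and hence
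\[
\cE(w\pi)\le C\big(D(w)+\|w-1\|_1^2\big),\qquad D(w)\le C\big(\cE(w\pi)+\|w-1\|_1^2\big).
\]
By Lemma~\ref{lem:doub}(b), it remains to show that $\|w-1\|_1\le C\|w-\hat w\|_1$.

Since $\partial_1\ell$ is nondecreasing in its first variable, $\int\xi\,(w-1)\ge0$. Therefore
\[
c\|\hat w-1\|_1^2\le\int(\hat w-1)\ln\hat w=\int\xi\,(1-\hat w)\le\int\xi\,(w-\hat w)\le C\|w-1\|_1\|w-\hat w\|_1 .
\]
It follows that
\[
\|w-1\|_1\le\|w-\hat w\|_1+\|\hat w-1\|_1\le C\|w-\hat w\|_1+\tfrac12\|w-1\|_1 .\qedhere
\]
\end{proof}

\begin{lemma}[Bound on finite time intervals]\label{lem:finite}
For $0\le t\le T$, we have $D(w_t)\le C_TD(w_0)$.
\end{lemma}

\begin{proof}
For $v\ge0$ and $r>0$,
\[
(Q_tv-r)_+\le Q_t(v1_{\{v>r\}})+r^{1-n}\big(Q_t(v1_{\{v\le r\}})\big)^n .
\]
By Proposition~\ref{prop:flow}(b), $\int(Q_tv-r)_+\le C_T\int v\,(1\wedge\frac vr)^{n-1}$. We integrate against $\Psi''(r)\,dr$. Since $\Psi(s)=\int_0^\infty(s-r)_+\Psi''(r)\,dr$, Lemma~\ref{lem:doub}(c) yields $\int\Psi(Q_tv)\le C_T\int\Psi(v)$.

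Now $|w_t-1|\le Q_t|w_0-1|+|Q_t1-1|$. The first term has just been estimated. For the second, Proposition~\ref{prop:flow}(c) and Lemma~\ref{lem:doub} give $\int\Psi(|Q_t1-1|)\le C_T\|w_0-1\|_1^2\le C_TD(w_0)$.
\end{proof}

The form $\|\nabla(f+\cK f)\|_2^2$, with domain $H^1(\pi)\cap L^2_0(\pi)$, is closed in $(L^2_0(\pi),\|\cdot\|_*)$. Let $S_t$ be its self-adjoint semigroup. By \eqref{eq:omega} and the spectral theorem, the norm of $S_t$ on this space is $e^{-\omega t}$.

\begin{lemma}[Linearization at the equilibrium]\label{lem:linz}
If $w_0\in L^2(\pi)$ and $0\le t\le T$, then
\[
\|w_t-1-S_t(w_0-1)\|_*\le C_T\|w_0-1\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $f_t=w_t-1=Q_tf_0+(Q_t1-1)$. By Proposition~\ref{prop:flow}(b) and (c), $\|f_t\|_2\le C_T\|f_0\|_2$. The flux in Proposition~\ref{prop:flow}(d) equals $\nabla(f_t+\cK f_t)+J_t$, where
\[
J_t=f_t\nabla\xi_t+\nabla(\xi_t-\cK f_t).
\]
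By \eqref{eq:xi}, $\|J_t\|_2\le C_T\|f_0\|_2^2$. Put $e_t=f_t-S_tf_0$, test the equations for $f_t$ and $S_tf_0$ with $e_t+\cK e_t$, and subtract:
\[
\frac12\frac d{dt}\|e_t\|_*^2=-\|\nabla(e_t+\cK e_t)\|_2^2-\int J_t\cdot\nabla(e_t+\cK e_t)\le\frac14\|J_t\|_2^2 .
\]
Since $e_0=0$, integration in time proves the claim.
\end{proof}

Finiteness of $D(w_0)$ need not imply finiteness of $\mathcal F(w_0\pi)$, so Proposition~\ref{prop:known} cannot be applied directly.

\begin{lemma}[Uniform convergence in $L^1$]\label{lem:unif}
Suppose $\alpha_\varphi>0$. For all $L,\varepsilon>0$ there is $t_0$, depending only on $L,\varepsilon,\varphi,\lambda,\tau,B$, such that $D(w_0)\le L$ implies $\|w_t-1\|_1\le\varepsilon$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
For a density $\tilde w_0\in L^2(\pi)$ we have $\mathcal F(\tilde w_0\pi)-\mathcal F(\pi)\le C+\KL(\tilde w_0\pi|\pi)\le C\|\tilde w_0\|_2^2$. Proposition~\ref{prop:known} and Pinsker's inequality give
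\begin{equation}\label{eq:L1}
\|\tilde w_t-1\|_1\le Ce^{-\rho_0t}\|\tilde w_0\|_2 .
\end{equation}

Since $\alpha_\varphi>0$, the function $\varphi$ is superlinear. So for each $\delta>0$ there is $A\ge1$, depending only on $\delta,L,\varphi$, such that $\int(w_0-A)_+\le\delta$. If $\|v\|_1\le1$, Proposition~\ref{prop:flow}(b) and H\"older's inequality give
\[
\|Q_{1/\kappa}v\|_2\le C\|v\|_{4/3}\le C\|v\|_2^{1/2}.
\]
A time shift of a solution is a solution, so this bound can be iterated. Taking $C\ge1$, we get $\|Q_{j/\kappa}(w_0\wedge A)\|_2\le C^2A^{2^{-j}}$. Using Proposition~\ref{prop:flow}(b) for the intermediate times, we find $s_0(A)$ such that $\|Q_s(w_0\wedge A)\|_2\le C'$ for all $s\ge s_0(A)$, with $C'$ independent of $A$.

For such $s$, the density $\tilde w_0=Q_s(w_0\wedge A)+\int(w_0-A)_+$ satisfies $\|\tilde w_0\|_2\le C'+1$ and $\|\tilde w_0-w_s\|_1\le2\delta$. By \eqref{eq:L1} and Proposition~\ref{prop:flow}(a),
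\[
\|w_{s+T}-1\|_1\le Ce^{-\rho_0T}+C_T\,\delta .
\]
Choose first $T$ and then $\delta$ so that the right side is at most $\varepsilon$.
\end{proof}

The index $\alpha_\varphi$ enters through the last lemma. Its proof splits a function by levels, as in Marcinkiewicz interpolation. For $A>0$ put
\[
\Xi_A(s):=\big(\Psi(s)-\Psi(A)\big)_+ .
\]

\begin{lemma}[Contraction of large values]\label{lem:tail}
Let $0<\alpha<\alpha_\varphi$, $e^{2\kappa T}\ge8$ and $A\ge2$. For every $v\ge0$ with $\|v\|_1\le1$,
\[
\int\Xi_A(Q_Tv)\le\big(C_0\,e^{-2\alpha\kappa T}+C_T\,A^{-1/2}\big)\int\Psi(v).
\]
Here $C_0$ depends only on $\varphi$ and $\alpha$, and $C_T$ is independent of $A$.
\end{lemma}

\begin{proof}
Put $k=e^{2\kappa T}/8\ge1$ and $p=1+2e^{-2\kappa T}<2$, so that $k(p-1)=1/4$. By Proposition~\ref{prop:flow}(b), $Q_T$ maps $L^p$ to $L^2$ and $L^n$ to $L^{2n}$ with norms at most $C_T$. For $r\ge A$, split $v$ into
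\[
v_1=v1_{\{v\le r\}},\qquad v_2=v1_{\{r<v\le r^k\}},\qquad v_3=v1_{\{v>r^k\}} .
\]
Since $\int v_1^n\le r^{n-1}$ and $\int v_2\le1$,
\begin{align*}
\int\Big(Q_Tv_1-\frac r2\Big)_+&\le\Big(\frac2r\Big)^{2n-1}\|Q_Tv_1\|_{2n}^{2n}\le C_T\,r^{1-2n}\Big(\int v_1^n\Big)^2\le\frac{C_T}r\int v_1\Big(\frac{v_1}r\Big)^{n-1},\\
\int\Big(Q_Tv_2-\frac r2\Big)_+&\le\frac2r\,\|Q_Tv_2\|_2^2\le\frac{C_T}r\Big(r^{k(p-1)}\int v_2\Big)^{2/p}\le\frac{C_T}{\sqrt r}\int v_2 .
\end{align*}
Together with $\int Q_Tv_3=\int v_3$, these bounds give
\begin{equation}\label{eq:level}
\int(Q_Tv-r)_+\le\int v1_{\{v>r^k\}}+C_TA^{-1/2}\int v\Big(1\wedge\frac vr\Big)^{n-1}.
\end{equation}

Let $\nu=\psi(A)\delta_A+1_{\{r>A\}}\Psi''(r)\,dr$. Then $\nu((0,r])=\psi(r)1_{\{r\ge A\}}$ and $\int(s-r)_+\nu(dr)=\Xi_A(s)$. Integrating \eqref{eq:level} against $\nu$ and using Lemma~\ref{lem:doub}(c), we obtain
\[
\int\Xi_A(Q_Tv)\le\int_{\{v>A^k\}}v\,\psi(v^{1/k})+C_TA^{-1/2}\int\Psi(v).
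\]
On $[2,\infty)$ we have $\varphi'(s)=\psi(s-1)\asymp\psi(s)$. By the definition of $\alpha_\varphi$, for $v>A^k$ the quantity $\psi(v^{1/k})$ is at most $k^{-\alpha}\psi(v)$ times a constant depending on $\varphi$ and $\alpha$. Since $v\psi(v)\asymp\Psi(v)$, the lemma follows.
\end{proof}

\section{Proof of the Main Theorems}\label{sec:proof}

\subsection{Existence and Uniqueness of the Minimizer}

By (P1), $\varphi$ is nonnegative and vanishes only at $1$. Under (L), it follows that $\cE\ge0$ vanishes exactly at $\gamma$. Under the hypotheses of Theorem~\ref{thm:mf}, Lemma~\ref{lem:comp} is the stated comparison, and it shows that $\cE\ge0$ vanishes exactly at $\pi$.

\subsection{Exponential Decay for the Linearized Potential}

Let $w_0$ be a density with values in a compact interval of $(0,\infty)$. The semigroup $P_t$ is Markov and self-adjoint. So $w_t$ takes values in the same interval and belongs to $\mathcal W$ for $t>0$. The map $t\mapsto w_t\in L^2(\gamma)$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. Testing the equation with $\varphi'(w_t)\in H^1(\gamma)$ gives
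\begin{equation}\label{eq:diss}
\frac d{dt}\cE(\mu_t)=-I_\varphi(w_t),\qquad t>0 .
\end{equation}

\paragraph{The lower bound for the rate.}
By \eqref{eq:diss}, Lemma~\ref{lem:suff} and Gronwall's inequality, \eqref{eq:decay} holds for these data with $\Lambda=\kappa e^{-m}/(8K_\varphi)$. For a general density $w_0$, take increasing finite $\sigma$-algebras $\mathcal A_j$ that generate the Borel sets, and put
\[
w_0^j=\Big(1-\frac1j\Big)\E_\gamma[w_0\mid\mathcal A_j]+\frac1j .
\]
These densities are of the preceding kind and converge to $w_0$ in $L^1(\gamma)$. By Jensen's inequality, $\int\varphi(w_0^j)\,d\gamma\le\int\varphi(w_0)\,d\gamma$. Since $P_tw_0^j\to P_tw_0$ in $L^1(\gamma)$, Fatou's lemma along a subsequence gives \eqref{eq:decay} for $w_0$.

\paragraph{The upper bound for the rate.}
Suppose that \eqref{eq:decay} holds with some $\Lambda>0$ for all $w_0\in\mathcal W$. For such data, $w_t\to w_0$ in $H^1(\gamma)$ as $t\to0$, and hence $I_\varphi(w_t)\to I_\varphi(w_0)$. Differentiating \eqref{eq:decay} at $t=0$ and using \eqref{eq:diss} gives \eqref{eq:PS} on $\mathcal W$. Lemma~\ref{lem:nec} now yields the upper bound in \eqref{eq:twosided}.

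The last assertion of Theorem~\ref{thm:lin} follows from Lemma~\ref{lem:tailcond}. \qed

\subsection{Exponential Decay for the Distribution-Dependent Potential}

We prove Theorem~\ref{thm:mf}(i). By Lemma~\ref{lem:comp}, we may replace $\cE$ by $D$. We truncate the density at a fixed level and estimate the two parts separately. Truncation is also used in \cite{CG} to bound the total variation distance. Here the part above the level must itself be contracted.

\paragraph{Choice of the time step and of the level.}
Fix $\alpha$ with $\beta/\kappa<\alpha<\alpha_\varphi$. For $s\ge A$ we have $\Xi_{2A}(2s)=2\int_A^s\psi(2r)\,dr$. Since $\psi$ is doubling and $s+s'\le2\max\{s,s'\}$, there is $C_\varphi$, independent of $A$, such that
\begin{equation}\label{eq:Xi}
\Xi_{2A}(s+s')\le C_\varphi\big(\Xi_A(s)+\Xi_A(s')\big),\qquad s,s'\ge0 .
\end{equation}
Choose first $T$ with $e^{2\kappa T}\ge\max\{8,n\}$, and then $A\ge2$, so that the constants of Lemma~\ref{lem:tail} satisfy
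\begin{equation}\label{eq:choice}
C_\varphi\big(C_0e^{-2\alpha\kappa T}+C_TA^{-1/2}\big)\le\frac{\vartheta^2}4,\qquad\vartheta:=e^{-\beta T}.
\end{equation}
In the rest of this subsection, constants may also depend on $\beta$, and thus on $T$ and $A$. For a density $w$ put
\[
\sfa(w):=\|(w\wedge2A)-1\|_*,\qquad\sfb(w):=\Big(\int\Xi_{2A}(w)\Big)^{1/2}.
\]
We have $\varphi(s)\asymp((s\wedge2A)-1)^2+\Xi_{2A}(s)$, $\|w-1\|_1=2\int(1-w)_+$, and $\Xi_{2A}(s)\ge\psi(2A)(s-2A)_+$. Hence
\begin{equation}\label{eq:ab}
\begin{gathered}
D(w)\asymp\sfa(w)^2+\sfb(w)^2,\qquad\|w-1\|_1\le2\sfa(w),\\
\sfa(w)^2\le C\|w-1\|_1\le2C,\qquad\int(w-2A)_+\le C\,\sfb(w)^2 .
\end{gathered}
\end{equation}
Let $D(w_0)<\infty$. Write $\sfa=\sfa(w_0)$, $\sfb=\sfb(w_0)$, and $w_0=u+v$ with $u=w_0\wedge2A$ and $v=(w_0-2A)_+$.

\paragraph{One step for the large values.}
By Proposition~\ref{prop:flow}(b), (c) and \eqref{eq:ab},
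\begin{equation}\label{eq:Ln}
\|Q_Tu-1\|_n\le\|Q_T(u-1)\|_n+\|Q_T1-1\|_n\le C\sfa .
\end{equation}
Since $A\ge2$, we have $\Xi_A(s)\le C|s-1|^n$ for all $s\ge0$. As $\sfa$ is bounded and $n\ge4$, this gives $\int\Xi_A(Q_Tu)\le C\sfa^4$. Also $\Psi(v)\le\Xi_{2A}(w_0)$, because $\Psi$ is convex and $\Psi(0)=0$. Apply \eqref{eq:Xi} to $w_T=Q_Tv+Q_Tu$, and use Lemma~\ref{lem:tail} and \eqref{eq:choice}. After taking square roots, we obtain
\begin{equation}\label{eq:stepb}
\sfb(w_T)\le\frac\vartheta2\,\sfb+C\sfa^2 .
\end{equation}

\paragraph{One step for the bounded part.}
Let $\tilde w_t\pi$ be the solution starting from the bounded density $\tilde w_0=u+\int v$. By \eqref{eq:ab}, $\int v\le\min\{1,C\sfb^2\}\le C\sfb$ and $\int v\le2\sfa$. Thus
\[
\|\tilde w_0-1\|_*\le\min\{\sfa+C\sfb,\ C\sfa\},\qquad\|\tilde w_0-w_0\|_1\le C\sfb^2 .
\]
Lemma~\ref{lem:linz} and $\beta\le\omega$ give
\[
\|\tilde w_T-1\|_*\le\vartheta\,\sfa+C\sfb+C\sfa^2 .
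\]
The argument for \eqref{eq:Ln}, applied to $\tilde w_0$ and its own transition operator, gives $\|\tilde w_T-1\|_4\le C\sfa$. Since $(s-2A)_+\le(s-1)^2$,
\[
\|\tilde w_T-(\tilde w_T\wedge2A)\|_2\le\|\tilde w_T-1\|_4^2\le C\sfa^2 .
\]
Finally, by Proposition~\ref{prop:flow}(a),
\[
\|(w_T\wedge2A)-(\tilde w_T\wedge2A)\|_2^2\le2A\,\|w_T-\tilde w_T\|_1\le C\sfb^2 .
\]
The last three estimates and the triangle inequality give, for some $C_1\ge1$,
\begin{equation}\label{eq:stepa}
\sfa(w_T)\le\vartheta\,\sfa+C_1\sfb+C\sfa^2 .
\end{equation}

\paragraph{Iteration.}
Put $\sfa_j=\sfa(w_{jT})$ and $N_j=\sfa_j+2C_1\vartheta^{-1}\sfb(w_{jT})$, so that $N_j^2\asymp D(w_{jT})$. Applying \eqref{eq:stepb} and \eqref{eq:stepa} from time $jT$, we get
\begin{equation}\label{eq:rec}
N_{j+1}\le\vartheta N_j+C_2\sfa_j^2\le(\vartheta+C_2\sfa_j)\,N_j .
\end{equation}
Since $\sfa_j\le C$, the first inequality implies $N_j\le\vartheta^jN_0+C_3$. Let $j_0$ be the least $j\ge0$ with $\vartheta^jN_0\le1$. Then
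\begin{equation}\label{eq:early}
N_j\le C\vartheta^jN_0\quad(j\le j_0),\qquad N_j\le1+C_3\quad(j\ge j_0).
\end{equation}
Indeed, the first bound is trivial if $j_0=0$, and otherwise $\vartheta^jN_0\ge\vartheta$ for $j\le j_0$.

By \eqref{eq:early}, $D(w_{j_0T})\le C$. Lemma~\ref{lem:unif} and \eqref{eq:ab} therefore give an integer $j_1$, independent of $w_0$, such that $C_2\sfa_j\le(1-\vartheta)/2$ for $j\ge j_0+j_1$. For these $j$, \eqref{eq:rec} gives $N_{j+1}\le\frac{1+\vartheta}2N_j$. Consequently
\[
\sum_{j\ge j_0}\sfa_j\le\sum_{j\ge j_0}N_j\le(1+C_3)\Big(j_1+\frac2{1-\vartheta}\Big).
\]
Using \eqref{eq:rec} and \eqref{eq:early} again, we find for $j\ge j_0$ that
\[
N_j\le\vartheta^{j-j_0}N_{j_0}\exp\Big(C_2\vartheta^{-1}\sum_{i\ge j_0}\sfa_i\Big)\le C\vartheta^jN_0 .
\]
Thus $D(w_{jT})\le Ce^{-2\beta jT}D(w_0)$ for every $j\ge0$, and Lemma~\ref{lem:finite} covers the intermediate times. All constants depend only on $\beta,\varphi,\lambda,\tau,B$. This proves (i). \qed

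\subsection{Optimality of the Exponent}

We prove Theorem~\ref{thm:mf}(ii). By Lemma~\ref{lem:comp}, estimate \eqref{eq:decayC} implies
\begin{equation}\label{eq:hyp}
D(w_t)\le Ce^{-2\beta t}D(w_0)
\end{equation}
with $C$ independent of $t$ and $w_0$.

\paragraph{Initial data near the equilibrium.}
Let $f$ be bounded with mean zero, and take $w_0=1+\varepsilon f$. For fixed $t$, Lemma~\ref{lem:linz} shows that $(w_t-1)/\varepsilon\to S_tf$ in $L^2(\pi)$ as $\varepsilon\to0$. Divide \eqref{eq:hyp} by $\varepsilon^2\varphi''(1)/2$ and apply Fatou's lemma along an almost everywhere convergent subsequence. This gives $\|S_tf\|_2^2\le Ce^{-2\beta t}\|f\|_2^2$. Such $f$ are dense in $L^2_0(\pi)$, and the norms $\|\cdot\|_2$ and $\|\cdot\|_*$ are equivalent. So $e^{-2\omega t}\le Ce^{-2\beta t}$ for all $t$, and $\beta\le\omega$.

\paragraph{Initial data far from the origin.}
Let $E_y=\{x_1\ge y\}$. Since $d\pi/dg\asymp1$, we have $-\ln\pi(E_y)\sim\kappa y^2/2$ as $y\to\infty$. Take $w_0=1_{E_y}/\pi(E_y)$. For large $y$,
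\[
D(w_0)\le\varphi(0)+\varphi'\big(1/\pi(E_y)\big)\le C\varphi'(e^{\kappa y^2}).
\]
Fix $t\ge0$. By \eqref{eq:SDE}, the first coordinate of $X_t$ is at least $e^{-\kappa t}y-C$ plus a centered Gaussian variable. Hence $\mu_t(E_{y'})\ge1/2$ for $y'=e^{-\kappa t}y/2$ and all large $y$. Jensen's inequality on $E_{y'}$ and the bound $\varphi(2r)\ge r\varphi'(r)$ give, for large $y$,
\[
D(w_t)\ge\pi(E_{y'})\,\varphi\Big(\frac1{2\pi(E_{y'})}\Big)\ge\frac14\,\varphi'\Big(\frac1{4\pi(E_{y'})}\Big)\ge\frac14\,\varphi'(s),
\]
where $s:=\exp(\kappa e^{-2\kappa t}y^2/9)$. Note that $e^{\kappa y^2}=s^k$ with $k=9e^{2\kappa t}$. So \eqref{eq:hyp} yields $c>0$ such that, for every $k\ge9$,
\[
\varphi'(s^k)\ge c\,k^{\beta/\kappa}\varphi'(s)\qquad\text{for all }s\ge s_0(k).
\]

Let $0<\alpha<\beta/\kappa$, and fix $k_0\ge9$ with $ck_0^{\beta/\kappa}\ge k_0^\alpha$. Put $s_0=\max\{2,s_0(k_0)\}$. Iteration and the monotonicity of $\varphi'$ give
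\[
\varphi'(s^k)\ge(k/k_0)^\alpha\varphi'(s),\qquad s\ge s_0,\ k\ge1 .
\]
The case $s=s_0$ implies $\varphi'(2^k)\ge c'k^\alpha$ for all $k\ge1$. For $2\le s\le s_0$ we then have $\varphi'(s^k)\ge c'k^\alpha\varphi'(s)/\varphi'(s_0)$. Thus $\alpha\le\alpha_\varphi$. Letting $\alpha\uparrow\beta/\kappa$ gives $\beta\le\kappa\alpha_\varphi$, and Theorem~\ref{thm:mf} is proved. \qed

\appendix
\section{Appendix}\label{sec:app}

\subsection{Solvability of the Mean Field Equation and Basic Estimates}

We prove Proposition~\ref{prop:flow} by standard arguments. Hypercontractivity along \eqref{eq:SDE}, with exponents governed by the logarithmic Sobolev constant, is proved in \cite[Proposition 2.3]{CRW}. We need the Gaussian constant $\kappa$ instead, and obtain it by a change of measure, in the spirit of \cite{Ca}.

By Girsanov's theorem, adding a bounded field $b_t(x)$ to the drift multiplies the law of the path by the martingale $M_t$ given by $dM_t=2^{-1/2}M_t\,b_t(X_t)\cdot dW_t$, $M_0=1$. For $r\ge1$ and every starting point,
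\begin{equation}\label{eq:Gir}
\E M_t^r\le\exp\Big(\frac{r(r-1)}4\int_0^t\|b_s\|_\infty^2\,ds\Big).
\end{equation}
The relative entropy between the two path laws is at most $\frac14\int_0^t\|b_s\|_\infty^2ds$.

\paragraph{Existence, uniqueness and property (a).}
For a narrowly continuous curve $(\nu_t)$ of probability measures, the drift $-\kappa x-\nabla U[\nu_t](x)$ is Lipschitz in $x$, uniformly in $t$. Let $(\mu_t)$ be the laws of the corresponding diffusion. By (M), $\nabla U[\nu]$ is Lipschitz in $\nu$ for the total variation norm, uniformly in $x$. For two curves and two initial laws, the entropy bound and Pinsker's inequality give
\[
\|\mu_t-\tilde\mu_t\|_{\rm TV}\le\|\mu_0-\tilde\mu_0\|_{\rm TV}+C\Big(\int_0^t\|\nu_s-\tilde\nu_s\|_{\rm TV}^2\,ds\Big)^{1/2}.
\]
So, for a fixed initial law, the map $(\nu_t)\mapsto(\mu_t)$ is a contraction on a time interval of fixed length. This gives a unique global solution. Taking $\nu=\mu$ and $\tilde\nu=\tilde\mu$, squaring, and applying Gronwall's inequality gives (a). The transition kernels are absolutely continuous for $t>0$, by comparison with the Ornstein--Uhlenbeck process. Hence $Q_t$ is well defined.

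\paragraph{Property (b).}
The adjoint of $Q_t$ is $Q_t^*\phi(x)=\E_x\phi(X_t)$. Let $O_t$ be the Ornstein--Uhlenbeck semigroup with drift $-\kappa x$. H\"older's inequality and \eqref{eq:Gir}, with $b_t=-\nabla U[\mu_t]$, give for every $s>1$
\[
|Q_t^*\phi|\le C_{T,s}\,(O_t|\phi|^s)^{1/s}.
\]
Let $p',q'$ be the conjugate exponents. Taking $s=p'$ shows that $Q_t^*$ is bounded on $L^{p'}(g)$.

Nelson's theorem \cite{Ne,BGL} states that $O_T$ is a contraction from $L^{r_1}(g)$ to $L^{r_2}(g)$ if $1<r_1\le r_2$ and $r_2-1\le e^{2\kappa T}(r_1-1)$. The hypothesis on $p$ and $q$ reads $p'-1<e^{2\kappa T}(q'-1)$. So the theorem applies with $r_1=q'/s$ and $r_2=p'/s$ when $s$ is close to $1$. It shows that $Q_T^*$ is bounded from $L^{q'}(g)$ to $L^{p'}(g)$. Since $d\pi/dg\asymp1$, both claims follow by duality.

\paragraph{Property (c).}
Take as reference the stationary diffusion with drift $-\kappa x-\nabla U[\pi]$, whose law at each time is $\pi$, and let $b_t=-\nabla\xi_t$. Then $Q_t1(y)=\E[M_t\mid X_t=y]$. By \eqref{eq:xi} and (a), $\|b_t\|_\infty\le C_T\|w_0-1\|_1\le2C_T$. Jensen's inequality, the Burkholder--Davis--Gundy inequality and \eqref{eq:Gir} give
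\[
\|Q_t1-1\|_p\le(\E|M_t-1|^p)^{1/p}\le C_T\sup_{s\le t}\|b_s\|_\infty\le C_T\|w_0-1\|_1 .
\]

\paragraph{Property (d).}
Since $\nabla\xi_t$ is bounded, the bilinear form in (d) is bounded on $H^1(\pi)$ and satisfies G\aa rding's inequality. Lions' theorem \cite[Theorem 10.9]{Br} gives a solution $\hat w$ of this linear problem in the stated class, with $\hat w_0=w_0$. Testing with its negative part and with $1$ shows that $\hat w_t$ is a density. Thus $\hat w_t\pi$ and $\mu_t$ are probability solutions of the same linear Fokker--Planck equation with the same initial value. For a constant diffusion matrix and a drift that is uniformly Lipschitz with linear growth, such solutions are unique \cite[Chapter 9]{BKRS}. Hence $\hat w=w$. \qed

\end{document}
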